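\documentclass[onecolumn,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cri}{\mathrm{cr}}
\newcommand{\RS}{\mathrm{RS}}
\begin{document}

\title{Crystallization in the Hyper Vertex Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The replica symmetric (RS) free energy of Hyper Vertex Cover depends only on the degree $L$ of the variables, the degree $K$ of the tests and the chemical potential $\mu$. It was derived for random hypergraphs. We ask when it holds on \emph{every} sequence of regular hypergraphs of diverging girth. For each $K\ge3$ and each sufficiently large fixed $L$, we prove that this happens exactly for $\mu\le\mu_{\cri}$, where $\mu_{\cri}$ is determined by a system of $K$ cavity equations. In contrast with ordinary vertex cover, this threshold lies strictly beyond the modulation instability of the infinite tree. It is the point of a first order transition to a crystal, on hypergraphs whose minimal cover density tends to $1/K$. In an interval above $\mu_{\cri}$ we compute the free energy of these hypergraphs exactly, and we show that at large girth they alone attain the largest growth rate of the partition function.
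\end{abstract}

\maketitle

\section{Introduction and motivation}

In the Hyper Vertex Cover (HVC) problem each of $N$ variables is active or inactive, and each test must contain an active variable. M\'ezard and Tarzia~\cite{MT} studied it by the cavity method on random hypergraphs where variables have degree $L$ and tests have degree $K$. When checking the stability of their RS solution they set aside one instability, the modulation signalled by the linear susceptibility, because a random graph cannot support it. This suggests a question. If one may choose the hypergraph, keeping it regular and free of short loops, at which chemical potential can the RS free energy be made to fail?

For $K=2$ the answer is the modulation instability itself. Below it the Gibbs measure on the tree is unique and the RS formula holds on all graphs of large girth~\cite{BG,DMS}. Above it bipartite graphs order~\cite{SS}. For $K\ge3$ the unstable mode still alternates between high and low values on successive generations of the tree, but no finite graph carries this pattern. Indeed, double counting shows that tests with one high variable would be $(L-1)(K-1)$ times as numerous as tests with one low variable, and conversely. The same obstruction was noted for hypergraph matchings in~\cite{SYZ}. It leaves open whether some other order can set in, and where.

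We answer the question for every $K\ge3$ and every sufficiently large fixed $L$. The first order that can occur is a crystal built on an \emph{exact cover}, a set of density $1/K$ that meets each test once. It appears discontinuously at a point $\mu_{\cri}$, and up to that point the RS formula is exact on all hypergraphs of large girth. In terms of $Le^{(K-1)\mu}$, as $L\to\infty$ the modulation instability tends to $e/(K-1)$, whereas $\mu_{\cri}$ corresponds to a constant $c_K>e$ with $\ln c_K\sim\sqrt{2K}$.

The inactive variables form an independent set of the hypergraph, and the rigorous literature mostly uses this language. At fixed degree, uniqueness on the tree and fast sampling are studied in~\cite{BGGGS,HSZ}, and upper bounds on the partition function in~\cite{CPST}. The closest work is by Jenssen, Perkins, Potukuchi and Simkin~\cite{JPPS1,JPPS2} and, independently, by Kwan and Pham~\cite{KP}. For a much wider class of hypergraphs, they prove that when $L\to\infty$ with $Le^{(K-1)\mu}$ of order one, the log partition function is the maximum of a Bethe functional up to an error $o(NL^{-1/(K-1)})$. With Lemma~\ref{lem:limit} below, their formula gives the leading order in $L$ of our phase diagram. At fixed $L$, however, its error is proportional to $N$, so it cannot tell whether the RS free energy is exact. Our theorem has error $o(N)$ at fixed $L$. First order crystallization on Bethe lattices was found, at the level of the cavity method, in lattice glass models~\cite{BM,RBMM}.

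The difficulty is that an arbitrary hypergraph might have exponentially many states, whose complexity would add to the Bethe entropy. We show that this complexity is at most a small multiple of the squared distance from the states to the Bethe optimum. The free energy lost at that distance therefore outweighs it.

Section~\ref{sec:def} states the theorem and Sec.~\ref{sec:cavity} solves the cavity equations. Section~\ref{sec:states} defines the states of a given graph and bounds their entropy. Section~\ref{sec:complexity} bounds their complexity. Section~\ref{sec:integration} completes the proof, and Sec.~\ref{sec:concl} discusses its limits.

\section{Hyper vertex cover at large girth: definitions and main result}\label{sec:def}

A factor graph $G$ has a set $V$ of $N$ variables of degree $L$, and $M=NL/K$ tests of degree $K$. We write $\partial i$ and $\partial a$ for neighborhoods. A \emph{large girth sequence} $(G_n)$ is a sequence of such graphs, with $L$ and $K$ fixed, in which the length of the shortest loop tends to infinity.

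Let $X_i=1$ if $i$ is inactive and $X_i=0$ if it is active. A configuration is a cover if $\prod_{i\in\partial a}X_i=0$ for all $a$. The partition function $Z_G$ of~\cite{MT} gives weight $e^{-\mu}$ to each active variable. We set $\lambda=e^\mu$ and use the equivalent quantity
\begin{equation}
\phi_G(\mu)=\mu+\frac1N\ln Z_G=\frac1N\ln\sum_{\text{covers}}\prod_i\lambda^{X_i}.
\end{equation}

The minimal density of active variables satisfies $\rho_{\min}(G)\ge1/K$. By counting incidences, $\rho_{\min}(G_n)\to1/K$ if and only if there are sets $S\subset V$ that meet all but $o(N)$ tests exactly once. We call such sets \emph{nearly exact covers}. They have size $N/K+o(N)$.

Allow the cavity field to depend on the position $j=1,\dots,K$ of a variable within a test. With $r_j\in(0,1)$ the cavity probability of being inactive, the belief propagation equations and the Bethe free energy become
\begin{gather}
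\frac{r_j}{1-r_j}=\lambda(1-q_j)^{L-1},\qquad q_j=\prod_{k\ne j}r_k,\qquad P=\prod_kr_k,\label{eq:BP}\\
\mathcal B(r)=\frac1K\sum_{j}\ln\bigl[1+\lambda(1-q_j)^L\bigr]-\frac{L(K-1)}K\ln(1-P).\label{eq:B}
\end{gather}
By monotonicity, Eq.~\eqref{eq:BP} has exactly one solution with all $r_j$ equal. Its value $\phi_{\RS}(\mu)$ is the RS prediction of~\cite{MT}. Its modulation instability occurs at $(L-1)(K-1)q(1-r)/(1-q)=1$, where $Le^{(K-1)\mu}\to e/(K-1)$ as $L\to\infty$. Let $\phi_{\max}(\mu)$ be the largest value of $\mathcal B$ over all solutions of Eq.~\eqref{eq:BP}, and put
\begin{equation}
\mu_{\cri}(L,K)=\inf\{\mu:\ \phi_{\max}(\mu)>\phi_{\RS}(\mu)\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $K\ge3$. As $L\to\infty$, $Le^{(K-1)\mu_{\cri}}$ tends to a finite constant $c_K>e$. As $K\to\infty$, $\ln c_K\sim\sqrt{2K}$.

Fix $c>c_K$ and $L\ge L_0(K,c)$, and define $\mu_+>\mu_{\cri}$ by $Le^{(K-1)\mu_+}=c$. Every large girth sequence satisfies the following.
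\begin{itemize}
\item[(i)] If $\mu\le\mu_{\cri}$, then $\phi_{G_n}(\mu)\to\phi_{\RS}(\mu)$.
\item[(ii)] If $\mu_{\cri}<\mu\le\mu_+$, then $\limsup\phi_{G_n}(\mu)\le\phi_{\max}(\mu)$. Moreover $\phi_{G_n}(\mu)\to\phi_{\max}(\mu)$ if and only if $\rho_{\min}(G_n)\to1/K$.
\item[(iii)] If $\rho_{\min}(G_n)\to1/K$, then $\liminf\phi_{G_n}(\mu)>\phi_{\RS}(\mu)$ for every $\mu>\mu_{\cri}$, and the limiting density of active variables jumps at $\mu_{\cri}$.
\end{itemize}
Sequences as in (iii) exist. Hence the RS formula holds on all large girth sequences if and only if $\mu\le\mu_{\cri}$.
\end{theorem}

For orientation, a numerical evaluation gives $c_3\simeq4.6$, against $e/2\simeq1.36$ for the modulation instability.

Throughout the proof we write
\begin{equation}
p=L^{-1/(K-1)},\qquad\lambda=p\zeta,\qquad D=c^{1/(K-1)},
\end{equation}
so that $\mu\le\mu_+$ means $\zeta\le D$. Constants $C,C_1$ depend only on $K$ and $D$, and $L$ is large in terms of $K$ and $D$. From Sec.~\ref{sec:states} on, $o(1)$ refers to $n\to\infty$ at fixed $L$.

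\section{Cavity approach: liquid and crystalline solutions}\label{sec:cavity}

\subsection{The functional of one test}

Condition $K$ independent Bernoulli variables of means $r_j$ on not being all equal to one. The resulting law has marginals $y_j$ given by
\begin{equation}\label{eq:yr}
r_j=y_j+P(1-y_j),\qquad\frac{y_j}{1-y_j}=\frac{r_j}{1-r_j}(1-q_j).
\end{equation}
These laws form an exponential family, so the marginals determine the law, which we call $\pi^y$. Let $h$ be the binary entropy and $\mathcal C(y)=\sum_jh(y_j)-H(\pi^y)$. Using Eq.~\eqref{eq:yr} and $\partial_jH(\pi^y)=\ln[(1-r_j)/r_j]$, one finds
\begin{equation}\label{eq:C}
\mathcal C(y)=(K-1)\ln(1-P)-\sum_jy_j\ln(1-q_j),\qquad\partial_j\mathcal C=-\ln(1-q_j).
\end{equation}

Put $y=pu$ with $u\in[0,D]^K$, and $P=p^K\Pi$. Then $\Pi=\prod_j[u_j+\Pi(1-pu_j)/L]$. For large $L$ the right side is a contraction in $\Pi\in[0,(D+1)^K]$. So $\Pi$ is smooth in $u$ and equals $\prod_ju_j+O(1/L)$, together with its derivatives of any fixed order. Therefore
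\begin{equation}\label{eq:T}
\mathcal E(u):=\frac Lp\,\mathcal C(pu),\qquad T_j:=\partial_j\mathcal E=-L\ln(1-q_j)=\prod_{k\ne j}u_k+O(1/L)\quad\text{in }C^2([0,D]^K).
\end{equation}
Note that $T_j\ge0$, and that $\mathcal E$ vanishes when a coordinate does.

We shall need fugacities $\lambda_j=p\zeta_j$ that depend on $j$. Define
\begin{equation}
\Psi(u)=\sum_jf_j(u_j)-\mathcal E(u),\qquad f_j(u)=\frac{h(pu)}p+u\ln(p\zeta_j).
\end{equation}
The derivative $f_j'(u)=\ln[\zeta_j(1-pu)/u]$ has the inverse function
\begin{equation}\label{eq:F}
F_j(s)=\frac{\zeta_je^{-s}}{1+p\zeta_je^{-s}}.
\end{equation}
For $0<\zeta_j\le D$, the sign of $\partial_j\Psi$ shows that maximizers of $\Psi$ on $[0,D]^K$ have $0<u_j<\zeta_j$. They therefore solve $u_j=F_j(T_j(u))$. When all $\zeta_j=\zeta$, Eqs.~\eqref{eq:yr} and~\eqref{eq:C} show that this system is Eq.~\eqref{eq:BP}, and that $\mathcal B=(p/K)\Psi$ at its solutions. Every solution of Eq.~\eqref{eq:BP} has $y_j\le r_j\le\lambda$, so
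\begin{equation}\label{eq:phimax}
\phi_{\max}=\frac pK\max\Psi\qquad(\zeta\le D).
\end{equation}

\subsection{The large connectivity limit}

As $L\to\infty$, the difference between $\Psi$ and
\begin{equation}
\Psi^\infty(u)=\sum_ju_j\Bigl(1+\ln\frac{\zeta_j}{u_j}\Bigr)-\prod_ju_j
\end{equation}
tends to zero in $C^3([0,D]^K)$. This difference does not depend on the $\zeta_j$. In the rest of this section $\zeta_2=\dots=\zeta_K=\zeta$ and $0<\zeta_1\le\zeta$. For $\zeta_1=\zeta$ we call the diagonal stationary point $(u_*,\dots,u_*)$ the \emph{liquid}. For $\Psi^\infty$ it is given by $u_*=\zeta e^{-w_*}$ and $w_*e^{(K-1)w_*}=\zeta^{K-1}$.

\begin{lemma}\label{lem:limit}
There is $\zeta^\circ>0$ such that the maximizers of $\Psi^\infty$ on $[0,\infty)^K$ are as follows.
\begin{itemize}
\item[(a)] Let $\zeta_1=\zeta$. For $\zeta<\zeta^\circ$ the only maximizer is the liquid. For $\zeta>\zeta^\circ$ the maximizers are $K$ \emph{crystals}, the permutations of a vector $(A,B,\dots,B)$ with $A<u_*<B$ and $A+(K-1)B>Ku_*$. For $\zeta=\zeta^\circ$ they are the liquid and $K$ such crystals.
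\item[(b)] For $\zeta\ge\zeta^\circ$ and $\zeta_1<\zeta$ the maximizer is unique.
\item[(c)] The Hessian is negative definite at all these maximizers.
\end{itemize}
The constant $c_K=(\zeta^\circ)^{K-1}$ satisfies $c_K>e$ and $\ln c_K\sim\sqrt{2K}$.
\end{lemma}

\begin{proof}
\emph{Reduction to a curve.} At a maximizer put $w_j=\ln(\zeta_j/u_j)$ and $\Pi=\prod_ju_j$. Stationarity reads $u_jw_j=\Pi$, and the Hessian in the direction $(u_js_j)_j$ is
\begin{equation}\label{eq:hess}
-\Pi\Bigl[\sum_j\Bigl(\frac1{w_j}-1\Bigr)s_j^2+\Bigl(\sum_js_j\Bigr)^2\Bigr].
\end{equation}
We may assume that $u_1$ is the smallest coordinate, so that $w_1$ is the largest $w_j$. For $\zeta_1<\zeta$ this is forced, since otherwise an exchange of coordinates increases $\Psi^\infty$.

Suppose that $w_j\ge1$ for some $j\ge2$. Taking $s_1=-s_j=1$ and the other entries zero gives $w_1=w_j=1$. Then $\zeta_1=\zeta$, $\Pi=\zeta/e$, and all $w_k=1$. But along $u_ke^{\tau s_k}$ with $s=(-2,1,1,0,\dots,0)$ the function changes by $(\zeta/e)\tau^3+O(\tau^4)$, which contradicts maximality. So $w_j<1$ for all $j\ge2$. These $w_j$ have a common value $w$, because $w_je^{-w_j}=\Pi/\zeta$. In particular, Eq.~\eqref{eq:hess} is negative definite at the liquid whenever the liquid is a maximizer.

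The maximizer thus lies on the curve $(A,B,\dots,B)$ with $B=\zeta e^{-w}$ and $A=w/B^{K-2}$, $w>0$. On this curve $\partial_j\Psi^\infty=0$ for $j\ge2$, $A'(w)>0$, and
\begin{equation}
\frac{d\Psi^\infty}{dw}=A'(w)\Bigl[\ln\frac{\zeta_1}\zeta-\Gamma(w)\Bigr],\qquad\Gamma(w)=\ln\frac w{\zeta^{K-1}}+(K-2)w+\zeta^{K-1}e^{-(K-1)w}.
\end{equation}
The derivative $\Gamma'$ has the sign of
\begin{equation}\label{eq:sign}
\ln(1/w+K-2)+(K-1)w-\ln[(K-1)\zeta^{K-1}].
\end{equation}
This is strictly convex and tends to $+\infty$ at both ends. So $\Gamma$ is either strictly increasing, or has three branches on which $\Gamma'$ is positive, negative and positive. In the second case a maximizer lies in the interior of the first or third branch.

\emph{Crystals.} Suppose that for $\zeta_1=\zeta$ there is a maximizer with $A<B$. Then $w<w_*$, so $A<u_*<B$. Both $w$ and $w_*$ are zeros of $\Gamma$. Hence there are three branches, and $w$ is the unique zero on the first one.

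Lowering $\zeta_1$ adds $u_1\ln(\zeta_1/\zeta)$ to the function, so any new maximizer has $u_1\le A$. It too lies on the first branch, and is therefore unique.

At these maximizers the Hessian splits into two blocks. On $\{s_1=0,\ \sum s_j=0\}$ it is negative definite since $w<1$. On the $(A,B)$ plane it is negative definite since $\partial_B^2\Psi^\infty<0$ and the second derivative along the curve $\partial_B\Psi^\infty=0$ is $-A'\Gamma'<0$.

\emph{The threshold.} Let $\zeta_1=\zeta$. At any stationary point $\Psi^\infty=\sum_ju_j+(K-1)\Pi$. By the inequality of arithmetic and geometric means, a non-diagonal maximizer must have $\sum_ju_j>Ku_*$. The derivative of $\Psi^\infty(u)$ in $\ln\zeta$ is $\sum_ju_j$, and that of the liquid value is $Ku_*$. So the continuous gap between the maximum and the liquid value increases strictly just to the right of any $\zeta$ with a non-diagonal maximizer. It is then positive for all larger $\zeta$.

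Let $\zeta^\circ$ be the infimum of such $\zeta$. It is finite, since $w_*\ge1$ for large $\zeta$. Three branches require \eqref{eq:sign} to be negative somewhere. As $(K-1)w-\ln w\ge1+\ln(K-1)$, this forces $\zeta^{K-1}>e$, so $\zeta^\circ>0$.

At $\zeta^\circ$ the liquid is a maximizer by continuity, and it is nondegenerate. By the implicit function theorem, non-diagonal maximizers cannot converge to it as $\zeta\downarrow\zeta^\circ$. So crystals are maximizers at $\zeta^\circ$ too. This proves (a)--(c) and $c_K>e$.

\emph{Large $K$.} At $\zeta^\circ$, comparison with $(0,\zeta,\dots,\zeta)$ gives
\[
\max\Psi^\infty/\zeta=e^{-w_*}[K+(K-1)w_*]\ge K-1,
\]
so $w_*=O(K^{-1/2})$. The crystal has $w_1>1$ and $w_1e^{-w_1}=we^{-w}<w_*$, so $w_1\to\infty$. Its value divided by $\zeta$ is at most $K-1+e^{-w_1}(1+w_1)$. Hence $Kw_*^2/2\to1$, and $\ln c_K=(K-1)w_*+\ln w_*\sim\sqrt{2K}$.
\end{proof}

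\subsection{Finite connectivity}

Let $\mathcal D(v)=\max\Psi-\Psi(v)$ for $v\in[0,D]^K$. We need a lower bound on $\mathcal D$ that stays uniform through the transition. Fix $\zeta_-\in(0,1)$; it will be chosen in Sec.~\ref{sec:integration} in terms of $K$ and $D$ only.

\begin{lemma}\label{lem:finite}
There are $\kappa>0$ and, for large $L$, numbers $\zeta_{\cri}\to\zeta^\circ$ with the following properties. Suppose that
\begin{equation}\label{eq:range}
\zeta_-\le\zeta_1=\zeta\le D,\qquad\text{or}\qquad\zeta_-\le\zeta_1<\zeta\ \text{ and }\ \zeta_{\cri}\le\zeta\le D.
\end{equation}
Then (a)--(c) hold for $\Psi$ on $[0,D]^K$, with $\zeta_{\cri}$ in place of $\zeta^\circ$. Moreover there is a set $\mathcal M\subset[0,D]^K$ with
\begin{equation}\label{eq:deficit}
\mathcal D(v)\ge\kappa\,\mathrm{dist}(v,\mathcal M)^2.
\end{equation}
Either $\mathcal M$ is one point, or $[0,D]$ can be divided into low, middle and high intervals such that:
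\begin{itemize}
\item the pattern of each point of $\mathcal M$ is either all middle, or one low and $K-1$ high coordinates;
\item distinct points have distinct ordered patterns, and the pattern is constant within distance $\kappa$ of each point.
\end{itemize}
\end{lemma}

\begin{proof}
The set \eqref{eq:range}, with $\zeta^\circ$ in place of $\zeta_{\cri}$, is compact. At each of its points, $\Psi^\infty$ has finitely many maximizers, all nondegenerate. For $(\zeta_1,\zeta)$ in a small square around this point and for large $L$, they continue smoothly to a set $\mathcal M$ of local maximizers of $\Psi$. The function $\Psi$ is uniformly concave on fixed balls around them, and is uniformly below its maximum outside these balls. This gives Eq.~\eqref{eq:deficit}. The inequalities $A<u_*<B$ give the three intervals. Finitely many squares suffice, so $\kappa$ is uniform.

For $\zeta_1=\zeta$ near $\zeta^\circ$, the crystal value minus the liquid value has derivative $A+(K-1)B-Ku_*$ in $\ln\zeta$, which is uniformly positive. So this difference has a single zero $\zeta_{\cri}$ there, and $\zeta_{\cri}\to\zeta^\circ$. This gives (a) and (c). Statement (b) is clear when $\mathcal M$ is one point. Otherwise, comparison with the crystal at $\zeta_1=\zeta$ shows as before that a maximizer has $u_1\le A$. Only one point of $\mathcal M$ has a low first coordinate.
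\end{proof}

\section{Local states and their entropy}\label{sec:states}

Fix a large girth sequence, and drop the index $n$. Give variable $i$ the fugacity $\lambda_i=p\zeta_i$, with $\zeta_i\le D$ bounded away from zero uniformly in $i$ and $n$. Let $X$ be a sample of the Gibbs measure. Two variables are adjacent if they share a test, and $V_\ell(i)$ is the ball of radius $\ell$ for this adjacency.

On $\mathbb R^V$ we use the norm $\|v\|^2=N^{-1}\sum_iv_i^2$. Absolute values, powers and inequalities of vectors and matrices are taken entrywise. Let $\mathrm{Adj}$ be the adjacency matrix and $Q=(\mathrm{Id}+\mathrm{Adj})/(KL)$. This matrix is symmetric with row sums at most one, so $\|Qv\|\le\|v\|$.

For $v\in[0,D]^V$ let $T_{a\to i}(v)$ be the derivative of $\mathcal E(v_{\partial a})$ in $v_i$. With $F_i$ as in Eq.~\eqref{eq:F}, set
\begin{equation}
\T(v)_i=F_i\Bigl(\frac1L\sum_{a\in\partial i}T_{a\to i}(v)\Bigr).
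\end{equation}
The map $\T$ preserves $[0,D]^V$. By Eq.~\eqref{eq:T}, its Jacobian and Taylor remainder satisfy
\begin{equation}\label{eq:taylor}
|\T'(v)|\le C_1Q,\qquad|\T(v)-\T(v')-\T'(v')(v-v')|\le C_1Q(v-v')^2.
\end{equation}

\subsection{Local marginals}

Let $v\in(0,D]^V$. On a ball that is a tree, let $\nu^v$ be the Markov field whose marginal on each test $a$ is $\pi^{pv_{\partial a}}$. These measures are consistent as the ball grows. By Eq.~\eqref{eq:yr}, $\nu^v$ is the HVC measure of the ball with fugacities
\begin{equation}\label{eq:fug}
\frac{pv_j}{1-pv_j}\exp\Bigl(\frac1L\sum_aT_{a\to j}(v)\Bigr)\le Cp,
\end{equation}
where $a$ runs over the tests of $j$ inside the ball. Conversely, an HVC measure on the ball with fugacities in $(0,pD]$ equals $\nu^v$, where $pv$ is its vector of marginals.

The next lemma attaches to each configuration a vector $u$, which we call its \emph{state}.

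\begin{lemma}\label{lem:state}
There are $u_->0$ independent of $n$, a function $u=u(X)\in[u_-,D]^V$, and $\sigma$-fields $\mathcal O_i$ with the following properties. First, $u_i\le\zeta_i$ and $p\,\E u_i=\E X_i$. Second, for fixed $\ell$ and large $n$, the law of $X$ on $V_\ell(i)$ given $\mathcal O_i$ is $\nu^{u^{(i)}}$, where $u^{(i)}$ has entries in $[u_-,D]$ and
\begin{equation}\label{eq:close}
\frac1N\sum_i\sum_{j\in V_\ell(i)}\E\bigl(u^{(i)}_j-u_j\bigr)^2=o(1).
\end{equation}
Third, $\E\|u-\T(u)\|^2=o(1)$.
\end{lemma}

\begin{proof}
Let $y_i^R$ be the conditional mean of $X_i$ given the variables outside $V_R(i)$. It is a reverse martingale in $R$. Take $k\to\infty$ so slowly that balls of radius $2k^2+2$ are trees. By orthogonality of increments, some $R\in\{k,3k,\dots,(2k-1)k\}$ has $\E\|y^{R-k}-y^{R+k}\|^2\le1/k$.

Let $\mathcal O_i$ be generated by the variables outside $V_R(i)$. Put $u^{(i)}_j=\E[X_j|\mathcal O_i]/p$ and $u_i=u_i^{(i)}$. For $j\in V_\ell(i)$ and $\ell<k$ we have $V_{R-k}(j)\subset V_R(i)\subset V_{R+k}(j)$. So both $pu_j^{(i)}$ and $pu_j$ are at least as close to $y_j^{R+k}$ in mean square as $y_j^{R-k}$ is. This gives Eq.~\eqref{eq:close}.

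Given $\mathcal O_i$, summing out the variables beyond distance $\ell$ only multiplies the fugacities at distance $\ell$ by factors in $(0,1]$. This identifies the conditional law. By considering the event that all neighbors of $j$ are active, we also get
\[
(1-pD)^{L(K-1)}\frac{\lambda_j}{1+\lambda_j}\le pu_j^{(i)}\le\lambda_j.
\]
Finally, for $\ell\ge1$ the fugacity at $i$ is still $\lambda_i$. By Eq.~\eqref{eq:fug} this says $u_i=\T(u^{(i)})_i$, and Eq.~\eqref{eq:close} gives the third claim.
\end{proof}

\subsection{The entropy inside a state}

We now show that once the state is known, the remaining entropy is at most the Bethe entropy
\[
\mathcal S(v)=\sum_ih(pv_i)-\sum_a\mathcal C(pv_{\partial a}).
\]
The proof reveals the variables in random order, as in~\cite{Rad,AP,JPPS2}.

\begin{lemma}\label{lem:entropy}
Let $W$ be a random variable, jointly distributed with $X$, such that $\hat u=\E[u|W]$ satisfies $\E\|u-\hat u\|^2=o(1)$. Then $H(X|W)\le\E\,\mathcal S(u)+o(N)$.
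\end{lemma}

\begin{proof}
Fix $v\in(0,D]^V$. Lift it to the universal covering tree of each component of $G$, and consider $\nu^v$ on this tree. In the first two steps, $X$ has the law $\nu^v$.

\emph{Decay of information.} We claim that for variables $i,j$ at distance $d$ and any finite set $U$,
\begin{equation}\label{eq:decay}
I(X_i;X_j|X_U)\le(Cp)^{Kd}.
\end{equation}
We may assume that $d\ge1$ and that $U$ contains no variable of the path from $i$ to $j$. Given $X_U$, the variables on this path form a binary Markov chain. If one of them is deterministic, the information is zero. Otherwise it is at most the squared correlation coefficient of the endpoints, which is the product of the squared coefficients of the steps.

By Eq.~\eqref{eq:fug}, two consecutive variables have a law proportional to $\alpha^x\beta^{x'}(1-\omega xx')$ with $\alpha,\beta\le Cp$. Here $\omega$ is a product over the other $K-2$ variables $l$ of their test, with factor $X_l$ if $l\in U$ and a factor at most $Cp$ otherwise. The squared correlation of this law is at most $\alpha\beta\omega^2$. Any $m$ given variables are all inactive with probability at most $(Cp)^m$. Averaging over $X_U$ proves Eq.~\eqref{eq:decay}.

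There are at most $(KL)^d$ variables at distance $d$, and $Lp^K=p$. So for large $L$ the bounds \eqref{eq:decay} at distance $d$ sum to at most $2^{-d}$.

\emph{The Bethe entropy.} Give the variables independent uniform times, and let $U_j$ be the set of variables earlier than $j$. For $Y$ a single variable or the set of variables of a test, put $\iota(Y,j)=\E\,I(X_Y;X_j|X_{U_j})$, the average being over the times. The chain rule in a finite ball $\Lambda\supset Y$ gives
\[
H(X_Y)=\sum_{j\in\Lambda}\E\,I(X_Y;X_j|X_{U_j\cap\Lambda}).
\]
By the Markov property, each term for $Y=\partial a$ equals the term for the variable of $a$ closest to $j$. Let $\Lambda$ grow. Martingale convergence and domination by Eq.~\eqref{eq:decay} give $H(X_Y)=\sum_j\iota(Y,j)$.

A variable $i\ne j$ is the closest one to $j$ in exactly $L-1$ tests, and $j$ itself in $L$ tests. Hence
\[
\sum_a\iota(\partial a,j)-(L-1)\sum_i\iota(i,j)=\iota(j,j).
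\]
Sum this over one lift of each variable $j$ of $G$. The function $\iota$ is summable and invariant under deck transformations. On the left we may therefore instead fix one lift of each $a$ and $i$, and sum over all $j$. This gives $\mathcal S(v)=\sum_j\iota(j,j)$. By the chain rule and Eq.~\eqref{eq:decay}, dropping the conditioning beyond distance $\ell$ costs at most $2^{-\ell}$ per variable. Thus
\begin{equation}\label{eq:perc}
\sum_{i\in V}\E\,H_{\nu^v}\bigl(X_i\,\big|\,X_{U_i\cap V_\ell(i)}\bigr)\le\mathcal S(v)+2^{-\ell}N.
\end{equation}

\emph{Return to $G$.} Now let $X$ be the Gibbs sample, with independent times on $G$. The chain rule and the positivity of relative entropy give
\[
H(X|W)\le\sum_i\E\bigl[-\ln\nu^{\hat u}\bigl(X_i\,\big|\,X_{U_i\cap V_\ell(i)}\bigr)\bigr].
\]
On covers of a ball of fixed radius, this logarithm is a bounded and uniformly continuous function of the entries of $\hat u$ in $[u_-,D]$. We may therefore replace $\hat u$ by $u^{(i)}$ at a total cost $o(N)$. Conditioning on $\mathcal O_i$ then turns each term into a conditional entropy under $\nu^{u^{(i)}}$. Replace $u^{(i)}$ by $u$, apply Eq.~\eqref{eq:perc}, and let $\ell\to\infty$.
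\end{proof}

\section{The complexity of the states}\label{sec:complexity}

Since $H(X)=H(X|W)+I(X;W)$, it remains to describe the state using little information. We think of $W$ as a list of messages sent to a receiver who knows the graph and the fugacities. Two kinds of messages are used. The first relies on enumerating the few large eigendirections of a matrix, an idea used in~\cite{ABS,BMu}. The second is a noisy Gaussian observation, as in~\cite{Eld,EM}.

\subsection{Two kinds of messages}

\begin{lemma}\label{lem:spectral}
Let $|J|\le C_0Q$ with $C_0$ fixed. The right singular vectors of $J$ with singular value above $4C_0/\sqrt L$ span a space $E_J$ of dimension $o(N)$, uniformly in $J$. For vectors $f$ with bounded entries, a message with $e^{o(N)}$ possible values specifies the projection of $f$ on $E_J$ up to $o(1)$. It thus specifies $Jf$ up to $4C_0L^{-1/2}\|f\|+o(1)$.
\end{lemma}

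\begin{proof}
In the rooted infinite tree a variable has at most one parent, $K-2$ siblings and $L(K-1)$ children. The Schur test with weights $L^{-\mathrm{depth}/2}$ shows that $Q$ has norm at most $2/\sqrt L$ there. So for fixed $k$ and large girth,
\[
\mathrm{tr}\,(J^TJ)^k\le C_0^{2k}\,\mathrm{tr}\,Q^{2k}\le N(2C_0/\sqrt L)^{2k}.
\]
Hence $\dim E_J\le4^{-k}N$, and so $\dim E_J\le\epsilon_nN$ for some $\epsilon_n\to0$. A bounded ball of $E_J$ has an $\epsilon_n$-net of size $O(1/\epsilon_n)^{\epsilon_nN}=e^{o(N)}$. Send the nearest point of this net.
\end{proof}

\begin{lemma}\label{lem:noise}
Fix $\eta>0$. For $v\in[0,D]^V$ let $z=v+\xi/\sqrt{\eta p}$, with $\xi$ a standard Gaussian vector. If balls of radius $3$ are trees, there is an estimator $\check u(z)\in[0,D]^V$ such that
\[
\E\bigl(\check u_i-\T(\T(v))_i\bigr)^2\le\gamma\qquad\text{for all $i$ and $v$},
\]
where $\gamma=\gamma(K,D,\eta,L)>0$ tends to zero as $L\to\infty$.
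\end{lemma}

\begin{proof}
Put
\[
m_{j\to a}=\zeta_j\prod_{b\in\partial j\setminus a}\Bigl(1-\frac1L\prod_{k\in\partial b\setminus j}z_k\Bigr),\qquad s_i=\frac1L\sum_{a\in\partial i}\ \prod_{j\in\partial a\setminus i}m_{j\to a}.
\]
Each $z_k$ occurs at most once in $s_i$, so the factors are independent. By Eq.~\eqref{eq:T}, $\E m_{j\to a}=\T(v)_j+O(p)$. Since $1/L=p^{K-1}$,
\[
\E m_{j\to a}^2\le D^2\Bigl[1+L^{-2}\Bigl(D^2+\frac1{\eta p}\Bigr)^{K-1}\Bigr]^L\le D^2\exp\bigl[(D^2+1/\eta)^{K-1}\bigr].
\]
So $s_i$ has variance $O_\eta(1/L)$ and mean $L^{-1}\sum_aT_{a\to i}(\T(v))+O(p)$. Take $\check u_i=F_i(\max(s_i,0))$, and use that $F_i$ is $D$-Lipschitz on $[0,\infty)$.
\end{proof}

\subsection{Describing a state}

The error $\gamma$ does not vanish at fixed $L$. We shall therefore use the noisy estimator only where the current error is large, and locate these variables by a spectral message. This turns an additive error into a multiplicative one, which can be iterated away.

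Write $\langle\cdot\rangle$ for the average over the $M$ tests, and $\Psi_a$ for $\Psi$ with the fugacities of $\partial a$.

\begin{proposition}\label{prop:upper}
Let $\eta>0$ and $L\ge L_0(K,D,\eta)$. If $u^0$ is a function of $X$ with $e^{o(N)}$ possible values in $\mathbb R^V$, then
\begin{equation}\label{eq:upper}
\phi_G\le\frac pK\,\E\langle\Psi_a(u_{\partial a})\rangle+\eta p\,\E\|u-u^0\|^2+o(1).
\end{equation}
\end{proposition}

\begin{proof}
For any $W$ put $\mathcal V=\mathcal V(W)=\E\|u-\E[u|W]\|^2$. We construct an extension $W'$ of $W$ such that
\begin{equation}\label{eq:halve}
\mathcal V(W')\le\tfrac12\mathcal V+o(1),\qquad I(X;W')\le I(X;W)+\tfrac12\eta pN\mathcal V+o(N).
\end{equation}

\emph{Step 1: locating the large errors.} Let $u'$ have the conditional law of $u$ given $W$, and be independent of $X$ given $W$. Adding it to $W$ costs no information. The difference $e=u-u'$ has $\E\|e\|^2=2\mathcal V$. Both $u$ and $u'$ are approximate fixed points of $\T$. So Eq.~\eqref{eq:taylor} gives $|e|\le C_1Q|e|+\varrho$, with $\varrho\ge0$ and $\E\|\varrho\|^2=o(1)$.

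By Lemma~\ref{lem:spectral} we can send, at cost $o(N)$, a vector $g$ with
\[
\bigl\|C_1Q|e|-g\bigr\|\le CL^{-1/2}\|e\|+o(1).
\]
Put $\delta=\gamma^{1/4}$ and $\Omega=\{i:g_i>\delta\}$. By Markov's inequality,
\begin{equation}\label{eq:Omega}
\E|\Omega|/N\le C\delta^{-2}\mathcal V+o(1).
\end{equation}
Let $\sigma=\bigl|C_1Q|e|-g\bigr|+\varrho$, so that $\E\|\sigma\|^2\le C\mathcal V/L+o(1)$. Outside $\Omega$ we have $|e_i|\le\delta+\sigma_i$, and hence
\begin{equation}\label{eq:outside}
e_i^4\le2\delta^2e_i^2+2D^2\sigma_i^2\qquad(i\notin\Omega).
\end{equation}

\emph{Step 2: correcting them.} Send $z=u+\xi/\sqrt{\eta p}$ with fresh noise $\xi$. Its conditional information is at most the mean relative entropy between two Gaussians of covariance $\mathrm{Id}/(\eta p)$, centered at $u$ and at $\E[u|W]$. This equals $\eta pN\mathcal V/2$.

Let $\tilde u=\check u(z)$ on $\Omega$ and $\tilde u=u'$ elsewhere, and put $d=u-\tilde u$. The noise is independent of $(u,\Omega)$, and $\E\|u-\T(\T(u))\|^2=o(1)$. So Lemma~\ref{lem:noise} and Eq.~\eqref{eq:Omega} give
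\[
\frac1N\,\E\sum_{i\in\Omega}d_i^2\le C\gamma\delta^{-2}\mathcal V+o(1).
\]
Together with Eq.~\eqref{eq:outside}, this gives for large $L$
\begin{equation}\label{eq:d}
\E\|d\|^2\le C\mathcal V+o(1),\qquad\E\|d^2\|^2\le C(\sqrt\gamma+1/L)\mathcal V+o(1).
\end{equation}

\emph{Step 3: linearizing.} The receiver knows $\tilde u$, hence also $J=\T'(\tilde u)$. Use Lemma~\ref{lem:spectral} to send an approximation $g'$ of $Jd$ at cost $o(N)$. By Eq.~\eqref{eq:taylor},
\[
\|u-\T(\tilde u)-g'\|\le\|u-\T(u)\|+C_1\|d^2\|+CL^{-1/2}\|d\|+o(1).
\]
By Eq.~\eqref{eq:d}, the estimate $\T(\tilde u)+g'$ has mean square error at most $C(\sqrt\gamma+1/L)\mathcal V+o(1)$. For large $L$ this proves Eq.~\eqref{eq:halve}.

Start from $W=u^0$, and repeat the construction a number of times that tends to infinity slowly enough with $n$. The costs form a geometric series. We obtain $W$ with $\mathcal V(W)=o(1)$ and
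\[
I(X;W)\le\eta pN\,\E\|u-u^0\|^2+o(N).
\]
Now $N\phi_G=H(X)+\sum_i\E X_i\ln\lambda_i$, and by regularity
\[
\mathcal S(u)+p\sum_iu_i\ln\lambda_i=\frac pL\sum_a\Psi_a(u_{\partial a}).
\]
Lemma~\ref{lem:entropy} gives Eq.~\eqref{eq:upper}.
\end{proof}

\subsection{Stability of the Bethe optimum}

We use two assignments of fugacities. In the \emph{uniform} one, $\zeta_i=\zeta$ for all $i$. In the \emph{staggered} one, the variables of a nearly exact cover $S$ get a value $\zeta_1<\zeta$ and the others get $\zeta$. In that case we list the variable of $S$ first in each test. In both cases $\Psi_a$ is the function $\Psi$ of Lemma~\ref{lem:finite} for all but $o(N)$ tests.

\begin{proposition}\label{prop:stab}
For $L\ge L_0(K,D)$ and parameters in the range \eqref{eq:range},
\begin{equation}\label{eq:stab}
\phi_G\le\frac pK\Bigl[\max\Psi-\frac12\,\E\langle\mathcal D(u_{\partial a})\rangle\Bigr]+o(1).
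\end{equation}
\end{proposition}

\begin{proof}
Let $\epsilon=\langle\mathrm{dist}(u_{\partial a},\mathcal M)^2\rangle$. It suffices to construct $u^0$, with $e^{o(N)}$ possible values, such that
\begin{equation}\label{eq:u0}
\|u-u^0\|^2\le C\epsilon+o(1).
\end{equation}
Indeed, Eqs.~\eqref{eq:deficit} and~\eqref{eq:upper} with $\eta=\kappa/(2KC)$ then give the result.

Suppose the receiver can choose $\hat m_a\in\mathcal M$ that is a nearest point to $u_{\partial a}$ for all but a fraction $C\epsilon+o(1)$ of the tests. Let $u_i^0$ be the average, over $a\in\partial i$, of the coordinate of $\hat m_a$ at $i$. Convexity gives Eq.~\eqref{eq:u0}. If $\mathcal M$ is one point we are done.

Otherwise let $\alpha$ and $\beta$ be the indicator vectors of the variables where $u_i$ is low and high. All but a fraction $\epsilon/\kappa^2$ of the tests have the pattern of their nearest point in $\mathcal M$. For such a test and $i\in\partial a$,
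\[
\beta_i=\sum_{j\in\partial a\setminus i}\alpha_j,\qquad(K-1)\alpha_i=\sum_{j\in\partial a\setminus i}\bigl[\beta_j-(K-2)\alpha_j\bigr].
\]
Average over $a\in\partial i$, and put $J=\mathrm{Adj}/L$. This gives
\[
\|\beta-J\alpha\|+\|(K-1)\alpha-J\beta+(K-2)J\alpha\|\le C\sqrt\epsilon.
\]
The matrix $J$ is symmetric, so it commutes with the projection $f\mapsto f^\perp$ on the orthogonal complement of $E_J$. Hence
\[
\|\alpha^\perp\|+\|\beta^\perp\|\le CL^{-1/2}\bigl(\|\alpha^\perp\|+\|\beta^\perp\|\bigr)+C\sqrt\epsilon,
\]
and the left side is $O(\sqrt\epsilon)$ for large $L$. Send the projections of $\alpha$ and $\beta$ on $E_J$, using Lemma~\ref{lem:spectral}. Rounding them recovers $(\alpha_i,\beta_i)$ for all but a fraction $C\epsilon+o(1)$ of the variables. The fraction of tests that contain a wrongly decoded variable is at most $K$ times larger. Since a pattern determines its point of $\mathcal M$, this provides the $\hat m_a$.
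\end{proof}

\section{Thermodynamic integration and the phase diagram}\label{sec:integration}

We obtain the matching lower bound by integrating the density. Proposition~\ref{prop:stab} bounds the squared distance of the state from the optimum by the loss of free energy. We shall see that the error in the density is also quadratic in this distance. A loss that starts at zero must then stay at zero.

\subsection{The liquid and crystal paths}

Give the variables of a set $S$ the fugacity $pt$, and consider two paths:
\begin{itemize}
\item the \emph{liquid path}: $S=V$ and $0<t<\zeta_{\cri}$;
\item the \emph{crystal path}: $S$ is a nearly exact cover, the other variables have a fixed $\zeta\in[\zeta_{\cri},D]$, and $0<t<\zeta$.
\end{itemize}
Let $\Delta_n(t)=(p/K)\max\Psi-\phi_{G_n}$ along the path.

\begin{proposition}\label{prop:path}
On both paths, including the right endpoints, $\Delta_n(t)\to0$.
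\end{proposition}

\begin{proof}
\emph{Small $t$.} Let $v,v'\in[0,D]^V$ be at most $t$ on $S$. Put $e=v-v'$ and $\varrho=\|v-\T(v)\|+\|v'-\T(v')\|$. On $S$ we have $|F_i'|\le t$. For $i\notin S$, the product in Eq.~\eqref{eq:T} contains a variable of $S$, except in $o(N)$ tests. Hence
\[
\|e1_S\|\le Ct\|e\|+\varrho,\qquad\|e1_{V\setminus S}\|\le C\|e1_S\|+C(t+1/L)\|e\|+\varrho+o(1).
\]
Choose $\zeta_-=\zeta_-(K,D)$ so small that, for $t\le\zeta_-$ and large $L$, these inequalities imply
\begin{equation}\label{eq:small}
\|e\|\le C\varrho+o(1).
\end{equation}
The same estimates apply to the $K$ equations $v_j=F_j(T_j(v))$. Decreasing $\zeta_-$ if needed, they show that $\Psi$ has a single stationary point for $t\le\zeta_-$.

With Lemma~\ref{lem:finite}, it follows that $\Psi$ has a unique maximizer $m(t)$ everywhere on the path. Being unique, it has equal coordinates wherever the fugacities are equal. Let $u^t$ equal $m_1$ on $S$ and $m_2$ elsewhere. Then $\|u^t-\T(u^t)\|=o(1)$.

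From now on put $e=u-u^t$, with $u$ the state of Lemma~\ref{lem:state}. Differentiating both terms of $\Delta_n$ gives
\begin{equation}\label{eq:deriv}
t\Delta_n'(t)=-\frac pN\,\E\sum_{i\in S}e_i+o(1).
\end{equation}
Also $|\Delta_n'|\le p$, because $m_1\le t$ and $u_i\le t$ on $S$. For $t\le\zeta_-$, Eq.~\eqref{eq:small} shows that $\Delta_n'(t)\to0$.

\emph{Linear response.} Fix $t_0>\zeta_-$ on the path, and let $t\in[\zeta_-,t_0]$. Constants $C'$ may now depend on $L$, the path and $t_0$, but not on $t$ or $n$. The maximizer is unique and nondegenerate, so by compactness $|v-m(t)|^2\le C'\mathcal D(v)$. Proposition~\ref{prop:stab} therefore gives
\begin{equation}\label{eq:quad}
\E\|e\|^2\le C'\Delta_n(t)+o(1).
\end{equation}

Let $\bar e\in\mathbb R^K$ be the average of $\E e_{\partial a}$ over the tests and over all orderings of their variables. On the crystal path we use only tests that meet $S$ once, and orderings with the variable of $S$ first. By regularity, the entries of $\bar e$ are the means of $\E e_i$ over $S$ and, on the crystal path, over $V\setminus S$, up to $o(1)$.

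Expand $u-\T(u)$ around $u^t$ using Eq.~\eqref{eq:taylor}, and average over each of these classes of variables. This gives
\[
|\bar e-\mathsf J\bar e|\le C\,\E\|e\|^2+o(1),
\]
where $\mathsf J$ is the Jacobian of $v\mapsto(F_j(T_j(v)))_{j\le K}$ at $m(t)$. Since $F_j$ is the inverse of $f_j'$,
\[
\mathrm{Id}-\mathsf J=\mathrm{diag}\bigl(1/f_j''(m_j)\bigr)\,\nabla^2\Psi(m).
\]
This matrix has a bounded inverse on $[\zeta_-,t_0]$. So $|\bar e|\le C'\E\|e\|^2+o(1)$.

\emph{Integration.} By Eqs.~\eqref{eq:deriv} and~\eqref{eq:quad}, on all of $(0,t_0]$ we have
\[
|\Delta_n'(t)|\le C'|\Delta_n(t)|+\epsilon_n(t),
\]
where $0\le\epsilon_n\le p$ and $\epsilon_n\to0$ pointwise. At $t=0$ the variables of $S$ are active, and the others are free apart from $o(N)$ constraints. So both terms of $\Delta_n(0+)$ vanish on the liquid path, and both equal $(1-1/K)\ln(1+p\zeta)+o(1)$ on the crystal path. Gronwall's inequality and dominated convergence give $\Delta_n(t_0)\to0$. The same holds for smaller $t$. The right endpoint follows from $|\Delta_n'|\le p$.
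\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Equation~\eqref{eq:phimax}, Lemma~\ref{lem:finite} and the uniqueness of the stationary point for $\zeta\le\zeta_-$ give $e^{\mu_{\cri}}=p\zeta_{\cri}$. The statements on $c_K$ then follow from Lemma~\ref{lem:limit}. The liquid path proves (i).

In (ii), the upper bound is Proposition~\ref{prop:stab}. The crystal path shows that it is attained when $\rho_{\min}\to1/K$. Conversely, suppose that it is attained. Then Eq.~\eqref{eq:stab} forces $\E\langle\mathcal D(u_{\partial a})\rangle\to0$. The only zeros of $\mathcal D$ are the $K$ crystals. So for a suitable realization of $u$, the set $\{i:u_i<(A+B)/2\}$ is a nearly exact cover.

For (iii), the strict inequality on $(\mu_{\cri},\mu_+]$ follows from (ii). The functions $\phi_{G_n}$ are convex, so the mean density $1-\phi_{G_n}'$ converges to $1-\phi_{\max}'$ on both sides of $\mu_{\cri}$. At $\mu_{\cri}$ this limit drops by $(p/K)[A+(K-1)B-Ku_*]>0$.

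It remains to treat $\mu>\mu_+$. Making all variables of a minimal cover active gives
\[
\liminf\phi_{G_n}\ge\phi_0(\mu):=(1-1/K)\ln(1+\lambda).
\]
It is enough to prove the theorem for large $c$. We may thus assume that at $\zeta=D$ we have $e^{-w_*}<1/K$ and $e^{-w_*}[K+(K-1)w_*]<K-1$. For large $L$, the RS solution at $\mu_+$ then satisfies
\[
(1-q)^{L-1}\le1/K,\qquad\phi_{\RS}<\phi_0.
\]
The first inequality persists for larger $\mu$, because $q$ increases with $\mu$. Differentiating Eq.~\eqref{eq:B} shows that $\phi_{\RS}'$ is the marginal $y$. It satisfies $y/(1-y)=\lambda(1-q)^L$ and $(1-y)^{-1}=1+r+\dots+r^{K-1}\le K-1+q$. Therefore
\[
1-\frac{1+\lambda}\lambda\,y=(1-y)\bigl[1-(1-q)^L\bigr]\ge\frac{1-(1-q)/K}{K-1+q}=\frac1K.
\]
This says $\phi_{\RS}'\le\phi_0'$, so $\phi_{\RS}<\phi_0$ for all $\mu\ge\mu_+$.

Finally, take the complete bipartite factor graph with $K$ variables and $L$ tests. Free groups are residually finite, so this graph has finite covering graphs of arbitrarily large girth. In each of them the fiber above one variable is an exact cover. \qed

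\section{Discussion and Conclusion}\label{sec:concl}

For $K\ge3$ and large $L$, the RS free energy of HVC needs no randomness in the graph up to $\mu_{\cri}$. Between the modulation instability and $\mu_{\cri}$ the infinite tree has several Gibbs measures, yet all regular graphs of large girth have the same limiting free energy. Just above $\mu_{\cri}$, whether a sequence attains the largest value is decided by a zero temperature quantity, its minimal cover density. Random hypergraphs of large degree have $\rho_{\min}$ far above $1/K$~\cite{BF}, so this crystal does not conflict with the picture of~\cite{MT}.

The result has definite limits. We have not estimated $L_0$. The theorem concerns $L$ large compared with $K$, where $\mu_{\cri}$ is negative and most variables are active. It does not cover the small degrees used as examples in~\cite{MT}, and it says nothing about the glassy phase. Above $\mu_{\cri}$, for graphs without a nearly exact cover, we give only an upper bound, and only up to $\mu_+$.

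The definition of $\mu_{\cri}$ makes sense for all $L$ and $K$. For small $L$ and large $K$, however, we expect replica symmetry breaking on random graphs to come first. It would be interesting to find the line in the $(L,K)$ plane that separates the degrees for which the RS formula is first broken by a crystal from those for which it is first broken by a glass.

\begin{thebibliography}{30}
\bibitem{MT} M. M\'ezard and M. Tarzia, Phys. Rev. E {\bf 76}, 041124 (2007), arXiv:0707.0189.
\bibitem{BG} A. Bandyopadhyay and D. Gamarnik, Random Struct. Alg. {\bf 33}, 452 (2008).
\bibitem{DMS} A. Dembo, A. Montanari, and N. Sun, Ann. Probab. {\bf 41}, 4162 (2013).
\bibitem{SS} A. Sly and N. Sun, Ann. Probab. {\bf 42}, 2383 (2014).
\bibitem{SYZ} R. Song, Y. Yin, and J. Zhao, {\em Counting hypergraph matchings up to uniqueness threshold}, arXiv:1503.05812.
\bibitem{BGGGS} I. Bez\'akov\'a, A. Galanis, L. A. Goldberg, H. Guo, and D. \v{S}tefankovi\v{c}, SIAM J. Comput. {\bf 48}, 279 (2019).
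\bibitem{HSZ} J. Hermon, A. Sly, and Y. Zhang, Random Struct. Alg. {\bf 54}, 730 (2019).
\bibitem{CPST} E. Cohen, W. Perkins, M. Sarantis, and P. Tetali, {\em On the number of independent sets in uniform, regular, linear hypergraphs}, arXiv:2001.00653.
\bibitem{JPPS1} M. Jenssen, W. Perkins, A. Potukuchi, and M. Simkin, {\em Non-existence probabilities and lower tails in the critical regime via Belief Propagation}, arXiv:2604.04652.
\bibitem{JPPS2} M. Jenssen, W. Perkins, A. Potukuchi, and M. Simkin, {\em The replica symmetric solution for hypergraph independent sets in the critical regime}, arXiv:2610.10433.
\bibitem{KP} M. Kwan and H. T. Pham, preprint (2026), as described in Sec.~1.3 of~\cite{JPPS2}.
\bibitem{BM} G. Biroli and M. M\'ezard, Phys. Rev. Lett. {\bf 88}, 025501 (2002).
\bibitem{RBMM} O. Rivoire, G. Biroli, O. Martin, and M. M\'ezard, Eur. Phys. J. B {\bf 37}, 55 (2004).
\bibitem{Rad} J. Radhakrishnan, J. Combin. Theory A {\bf 77}, 161 (1997).
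\bibitem{AP} T. Austin and M. Podder, J. Stat. Phys. {\bf 170}, 932 (2018).
\bibitem{ABS} S. Arora, B. Barak, and D. Steurer, J. ACM {\bf 62}, 42 (2015).
\bibitem{BMu} A. Basak and S. Mukherjee, Probab. Theory Relat. Fields {\bf 168}, 557 (2017).
\bibitem{Eld} R. Eldan, Probab. Theory Relat. Fields {\bf 176}, 737 (2020).
\bibitem{EM} A. El Alaoui and A. Montanari, IEEE Trans. Inform. Theory {\bf 68}, 7423 (2022).
\bibitem{BF} P. Bennett and A. Frieze, {\em On the chromatic number of random regular hypergraphs}, arXiv:2301.00085.
\end{thebibliography}
\end{document}
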